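# A mesh-independent convergence region for primal-dual active set methods at regular solutions of non-local Allen-Cahn variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unmodified primal-dual active set method for an implicit time step of the Allen-Cahn variational inequality with two obstacles and a mass constraint. We use linear finite elements on quasi-uniform non-obtuse meshes in at most three dimensions, and take the parameter of the method at least as large as the matrix diagonal. Consider a solution whose interface stays away from the boundary and has a $C^2$ free boundary, with quadratic growth, strict complementarity and an invertible linearization. We prove that the method converges from all active sets that misplace the free boundary by at most $\delta$. Here $\delta$ ranges from the discretization scale up to a bound independent of the mesh size $h$. The error bound is halved every $O(\delta/h)$ iterations, and of order $\delta/h$ iterations can be necessary. The time step may be so large that the problem is not convex.

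For symmetric M-matrices of condition number $\kappa$ we also prove a global bound of $O(\sqrt\kappa\log(1/\mathrm{tol}))$ iterations in two cases with non-monotone iterates: two obstacles without mass constraint, and one obstacle with mass constraint.

**Key words:** Allen-Cahn variational inequality, mass constraint, bilateral obstacle problem, primal-dual active set method, convergence radius, nested iteration.

**AMS subject classification.** 65K15, 65N30, 90C33, 49M15, 35R35

## 1 Introduction

In the Allen-Cahn model with obstacle potential, a phase field $u:\Omega\to[-1,1]$ follows the $L^2$-gradient flow of the energy
$$\int_\Omega\Big(\tfrac{\gamma\varepsilon}{2}|\nabla u|^2+\tfrac{\gamma}{2\varepsilon}(1-u^2)\Big)dx .$$
If mass is conserved, an implicit Euler step of length $\tau$ from $u_{\rm old}$ is the following problem.

**(P)** *Find $u\in H^1(\Omega)$ with $|u|\le1$ and $\int_\Omega u=\bar m$ such that, for all $\chi$ with the same properties,*
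$$(\nabla u,\nabla(\chi-u))+\alpha(u,\chi-u)\ge(f,\chi-u),\qquad \alpha=\tfrac1{\gamma\tau}-\tfrac1{\varepsilon^2},\quad f=\tfrac{u_{\rm old}}{\gamma\tau}.$$

For $\tau>\varepsilon^2/\gamma$ we have $\alpha<0$, and convexity is in general lost.

Blank, Garcke, Sarbu and Styles [1] proposed a primal-dual active set (PDAS) method for the finite element version of (P). Using its interpretation as a semi-smooth Newton method [7], they proved local superlinear convergence on each fixed mesh. They point out [1, Remark 4.2] that this gives no information on the convergence radius: the theorem might cover only initial guesses whose active sets are already exact. The usual route to a mesh-independent radius is closed, because the iteration is not defined in function space.

Their computations show much more than their theorem. Started from the previous time level, the method converges even for non-convex steps, and the iteration count grows with the distance travelled by the interface. For an obstacle problem with mass constraint, a start from a coarser mesh leaves only a few iterations. The purpose of this paper is to prove convergence results of this kind.

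Our main result is Theorem 5.1. It concerns quasi-uniform non-obtuse meshes, a sufficiently large parameter in the method, and regular solutions. These have an interior interface with $C^2$ free boundary, quadratic growth, strict complementarity and an invertible linearization. Suppose that the initial active sets misplace the free boundary by at most $\delta$, where $\delta$ lies between the discretization scale and a constant $\delta_0$ independent of $h$. Then the method of [1] terminates at the solution, and its $L^2$-error after $k$ iterations is at most
$$C\delta^2\exp\big(-kh/(C\delta)\big).$$
The constants may depend on $\varepsilon$, $\tau$ and the interface, but $\tau$ need not be small.

Earlier non-local convergence results rest mostly on monotonicity. For one obstacle and an M-matrix the iterates are monotone and converge globally [7, 8]. Two obstacles have been treated by nested iterations [2, 11] and under diagonal dominance conditions [10]. Papadopoulos and Hintermüller [13] prove that the active set is released one layer at a time, observe iteration counts of order $1/h$, and give a global rate that depends on the violation of dual feasibility.

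The closest quantitative result comes from graph algorithms. Cui, Wei and Yang [6] treat regularized PageRank, a unilateral problem with a symmetric M-matrix. They bound the number of rounds of an expanding active set method by $\sqrt\kappa$ times a logarithm; see also Zhou [15]. In these methods a released node stays released. With a second obstacle, a mass constraint or $\alpha<0$, nodes may be released and captured repeatedly.

After describing the algorithm in Section 2, we develop a substitute for monotonicity in Section 3. We consider the oscillation of all *future* iterates at each node. It decreases in $k$, and it is a discrete subsolution except at nodes that are in their current status for the last time. This happens at most twice per node, which forces decay at a square root rate. Section 4 derives global bounds for symmetric M-matrices, for two obstacles without mass constraint and for one obstacle with it. Section 5 contains the main theorem, and Section 6 gives examples that show the limits of the results.

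## 2 Primal-dual active set approach

### 2.1 Notation

Vectors are indexed by a finite set of nodes and compared componentwise. We write $v^+=\max(v,0)$ and $\|v\|_B^2=v\cdot Bv$. The principal submatrix of $B$ on a set $J$ is $B_J$, and vectors in $\mathbb R^J$ are extended by zero.

A *Stieltjes matrix*, or symmetric M-matrix, is symmetric positive definite with non-positive off-diagonal entries. Its inverse is non-negative. We often use two facts about matrices $B$ with non-positive off-diagonal entries.

- If $v\ge w$ and $v_j=w_j$, then $(Bv)_j\le(Bw)_j$.
- (Maximum principle.) Let $B_G$ be a Stieltjes matrix. If $Bv\le0$ on $G$, and $v\le0$ at the neighbours of $G$ outside $G$, then $v\le0$ on $G$.

In the finite element setting, $\Omega\subset\mathbb R^d$ with $d\le3$ is a bounded polyhedral domain. The meshes are simplicial, shape regular and quasi-uniform, with maximal element diameter $h$, nodes $p_j$ and piecewise linear basis functions $\chi_j$. We identify finite element functions with their nodal vectors and set
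$$m_j=(1,\chi_j),\quad M=\operatorname{diag}(m_j),\quad K_{ij}=(\nabla\chi_i,\nabla\chi_j),\quad \|v\|_h^2=v\cdot Mv.$$
We always assume $K_{ij}\le0$ for $i\ne j$, which holds on non-obtuse meshes. The rows of $K$ sum to zero, its proper principal submatrices are Stieltjes matrices, and $K_{jj}/m_j$ is comparable to $h^{-2}$.

### 2.2 The discrete problem and the PDAS algorithm

Let $A$ be symmetric with non-positive off-diagonal entries, let $m_j>0$, and let $-\infty\le\varphi_j<\psi_j\le\infty$.

**(Q$_m$)** *Find $u,\mu$ and $\lambda\in\mathbb R$ such that*
$$Au+\mu=b+\lambda m,\qquad m\cdot u=\bar m,\tag{1}$$
$$\varphi\le u\le\psi,\qquad \mu_j\le0\ \text{ if }u_j<\psi_j,\qquad \mu_j\ge0\ \text{ if }u_j>\varphi_j .$$

Problem **(Q)** is obtained by setting $\lambda=0$ and dropping the mass constraint. With mass lumping, (P) becomes (Q$_m$) with
$$A=K+\alpha M,\qquad b=Mf,\qquad \varphi=-1,\qquad\psi=1.\tag{2}$$

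**Primal-Dual Active Set Algorithm (PDAS).** *Choose $c_j>0$ and a partition $\mathcal A_0^+,\mathcal A_0^-,\mathcal I_0$ of the nodes in which only finite bounds are active. For $k=0,1,\dots$:*

1. *Set $u^k=\psi$ on $\mathcal A_k^+$, $u^k=\varphi$ on $\mathcal A_k^-$ and $\mu^k=0$ on $\mathcal I_k$.*
2. *Compute the remaining unknowns from (1), or from its counterpart for (Q).*
3. *Set $\mathcal A^+_{k+1}=\{j:u^k_j+\mu^k_j/c_j>\psi_j\}$ and $\mathcal A^-_{k+1}=\{j:u^k_j+\mu^k_j/c_j<\varphi_j\}$. The other nodes form $\mathcal I_{k+1}$.*

For (2) this is the algorithm PDAS-I of [1] with rescaled multipliers. The parameter $c$ used there corresponds to $c_j=c\,m_j/(\gamma\varepsilon^2)$.

The *status* of a node at step $k$ is $+$, $-$ or $0$, according to whether it lies in $\mathcal A_k^+$, $\mathcal A_k^-$ or $\mathcal I_k$. The method *terminates* when two successive partitions agree. The iterate is then a solution, and we continue the sequence as a constant. There are only finitely many partitions, so convergence of $(u^k,\lambda^k)$ implies termination.

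## 3 Oscillation of the iterates

For a bounded sequence of vectors put $\operatorname{osc}_kx=\sup_{i\ge k}x^i-\inf_{i\ge k}x^i$, componentwise. Define
$$\omega^k=\operatorname{osc}_ku,\qquad V_k=\{j:\text{the status of $j$ at step $k$ occurs at no later step}\}.$$
Then $\omega^0\ge\omega^1\ge\dots\ge0$. At each node one of the three statuses occurs infinitely often. Hence **each node belongs to at most two of the sets $V_k$**.

**Lemma 3.1** *Let $(u^k,\mu^k)$ be a bounded sequence obeying Steps 1 and 3. Let $B$ have non-positive off-diagonal entries and $0<B_{jj}\le c_j$, and put $\beta^k=Bu^k+\mu^k$. Then*
$$(B\omega^k)_j\le\operatorname{osc}_k\beta_j\qquad\text{for }j\notin V_k.\tag{3}$$
*Moreover $B\omega^0\le\operatorname{osc}_0\beta+\xi$. Here $\xi_j=0$ if $j$ has the same status at steps $0$ and $1$, and otherwise*
$$\xi_j=|\mu^0_j|+B_{jj}\operatorname{dist}(u^0_j,[\varphi_j,\psi_j]).$$

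*Proof:* Fix $j$ and let
$$t^i=u^i_j+\frac{\mu^i_j}{B_{jj}}=\frac1{B_{jj}}\Big(\beta^i_j+\sum_{l\ne j}|B_{jl}|u^i_l\Big).$$
Let $T$ be the smallest closed interval containing all $t^i$ with $i\ge k$. Its length satisfies $B_{jj}|T|\le\operatorname{osc}_k\beta_j+\sum_{l\ne j}|B_{jl}|\omega^k_l$. So (3) follows once we show $\omega^k_j\le|T|$.

Steps 1 and 3, together with $c_j\ge B_{jj}$, give the following statements and their analogues with the two bounds exchanged.

(a) If the status at step $i$ is $0$, then $u^i_j=t^i$.

(b) If the status at step $i+1$ is $+$, then $t^i>\psi_j$.

(c) If the status at step $i$ is $0$ or $+$, and at step $i+1$ it is $0$, then $t^i\le\psi_j$.

Let $j\notin V_k$. Then every status that occurs at a step $\ge k$ also occurs at a step $>k$. If the status is constantly $+$ or constantly $-$ from step $k$ on, then $\omega^k_j=0$. Otherwise we claim that $u^i_j\in T$ for all $i\ge k$.

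By (a) and symmetry it suffices to show that $\psi_j\in T$ if $+$ occurs. By (b), $T$ contains a point above $\psi_j$. If $-$ occurs as well, $T$ contains a point below $\varphi_j$. If it does not, then $0$ occurs at a step $>k$, and (c) gives a point of $T$ that is at most $\psi_j$. In both cases $\psi_j\in T$, which proves (3).

Now let $k=0$ and suppose that the status changes in the first step. Enlarge $T$ so that it contains the projection of $u^0_j$ onto $[\varphi_j,\psi_j]$. This adds at most $\xi_j/B_{jj}$ to its length. The new interval contains $u^0_j$ and meets $[\varphi_j,\psi_j]$. By (a) and (b) it contains all $u^i_j$. □

To measure $\omega^k$ we use reduced functions from potential theory. For a Stieltjes matrix $B$ and $w\ge0$ let
$$\operatorname{cap}(w)=\min\{\|g\|_B:g\ge w\},$$
and let $R(w)$ be the minimizer. The functional $\operatorname{cap}$ is monotone, homogeneous and subadditive. The optimality conditions for $g=R(w)$ are $Bg\ge0$ and $Bg\cdot(g-w)=0$. Furthermore,
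$$Bw\le0\text{ outside }V\quad\Longrightarrow\quad R(w)=R(w1_V)\ \text{ and }\ BR(w)=0\text{ outside }V.\tag{4}$$
Indeed, the minimizer subject to $g\ge w$ on $V$ alone satisfies $Bg=0$ outside $V$. By the maximum principle it dominates $w$ everywhere.

For a set $S$ of nodes, let $\kappa>0$ be a number such that
$$\|v\|_S^2:=\sum_{j\in S}B_{jj}v_j^2\le\kappa\|v\|_B^2\qquad\text{for all }v.\tag{5}$$
The spectral condition number of $B$ is always an admissible choice.

**Lemma 3.2** *Let $B$ be a Stieltjes matrix satisfying (5). Let $V_0,V_1,\dots\subset S$, with each node in at most two of these sets. If $w^0\ge w^1\ge\dots\ge0$ and $Bw^k\le0$ outside $V_k$, then for $n\ge1$*
$$\operatorname{cap}(w^n)\le\frac{2\sqrt\kappa}{n}\operatorname{cap}(w^0)\qquad\text{and}\qquad\operatorname{cap}(w^n)\le\frac9n\|w^0\|_S .\tag{6}$$

*Proof:* Put $g^k=R(w^k)$, $\pi^k=Bg^k$ and $a_k=\|g^k\|_B$. By (4), the vector $\pi^k\ge0$ is supported in $V_k$. Since $g^{k-1}\ge w^k$, we have $\pi^k\cdot(g^{k-1}-g^k)\ge0$, and so
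$$\|g^{k-1}-g^k\|_B^2\le a_{k-1}^2-a_k^2 .$$
Let $D$ be the diagonal of $B$. From $v\cdot(2D-B)v\ge|v|\cdot B|v|\ge0$ we obtain $\|Bv\|_{D^{-1}}^2\le2\|v\|_B^2$. Hence, for every $s\ge0$,
$$\sum_{k>s}\|\pi^k-\pi^{k-1}\|_{D^{-1}}^2\le2a_s^2 .$$

A sequence $(x_k)_{k\ge s}$ with at most two non-zero terms satisfies
$$\Big(\sum_{k>s}x_k\Big)^2\le2\sum_{k>s}x_k^2\le2\sum_{k>s}(x_k-x_{k-1})^2 .$$
For the last inequality, note that either each non-zero $x_k$ with $k>s$ is followed by a zero, or two such terms are adjacent and have a zero on both sides. We apply this at every node and find that
$$P=\sum_{k=s+1}^{s+n}\pi^k\qquad\text{satisfies}\qquad\|P\|_{D^{-1}}\le2a_s.\tag{7}$$

Take $s=0$. Then $nw^n\le g^1+\dots+g^n=B^{-1}P$. As $P$ is supported in $S$, (5) gives $\|B^{-1}P\|_B\le\sqrt\kappa\|P\|_{D^{-1}}$. This proves the first estimate.

For the second, let $W=\|w^0\|_S$. We have $a_k^2=\pi^k\cdot w^k\le\pi^k\cdot w^0$. This gives $a_1\le\sqrt2\,W$ and, by (7), $n\,a_{s+n}^2\le2a_sW$. For $k\ge2$ choose $s=\lfloor k/2\rfloor$ and $n=k-s$, so that $sn\ge2k^2/9$. If $a_s\le9W/s$, then $a_k^2\le18W^2/(sn)\le81W^2/k^2$. The claim follows by induction. □

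**Remark 3.1** The two lemmas combine as follows when $\beta^k$ varies. Suppose that from step $s$ on, all nodes outside a set $J$ keep a fixed active status, and that $B_J$ is a Stieltjes matrix. Let $z\in\mathbb R^J$ satisfy $Bz\ge\operatorname{osc}_s\beta$ on $J$. Then Lemma 3.2 applies to $B_J$ and
$$w^k=(\omega^k-z)^+,\qquad k\ge s.$$
Indeed, $(Bw^k)_j\le0$ is clear if $w^k_j=0$. If $w^k_j>0$ and $j\notin V_k$, then $(Bw^k)_j\le(B(\omega^k-z))_j\le0$ by (3).

## 4 Global convergence rates in the convex case

In this section $A$ is a Stieltjes matrix and $S$ is the set of nodes with a finite bound. Both $\operatorname{cap}$ and $\kappa$ refer to $B=A$.

### 4.1 Bilateral constraints

**Theorem 4.1** *Let $A$ be a Stieltjes matrix, $c_j\ge A_{jj}$ and $n=\lceil4\sqrt\kappa\rceil$. For every initial partition, PDAS for (Q) terminates at the solution $u$, and*
$$\operatorname{cap}(|u^k-u|)\le2^{-\lfloor k/n\rfloor}\operatorname{cap}(\omega^0)\le2^{-\lfloor k/n\rfloor}\|A^{-1}\xi\|_A ,$$
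*where $\xi$ is the initial residual of Lemma 3.1.*

*Proof:* Here $\beta^k=b$ is constant. Lemmas 3.1 and 3.2 give $\operatorname{cap}(\omega^{s+n})\le\frac12\operatorname{cap}(\omega^s)$ for all $s$. So the iterates converge, the method terminates, and $|u^k-u|\le\omega^k$. Finally, $A\omega^0\le\xi$ implies $\omega^0\le A^{-1}\xi$. □

The theorem also covers the regularized method of [9]. Let $\Pi$ be the componentwise projection onto $[-1,1]$ and let $\eta>0$. The semi-smooth Newton method for
$$Au+\eta M(u-\Pi u)=b\tag{8}$$
computes $u^{k+1}$ by replacing $(\Pi u)_j$ by $\pm1$ where $\pm u^k_j>1$, and by $u_j$ elsewhere. The first iterate $u^0$ is computed in the same way from an arbitrary partition.

**Corollary 4.1** *Consider (2) without mass constraint, with $|u_{\rm old}|\le1$ and $\tau\le\varepsilon^2/(2\gamma)$. From every initial partition,*
$$\|u^k-u\|_h\le4|\Omega|^{1/2}\,2^{-\lfloor k/n\rfloor},\qquad n=\lceil4\sqrt\kappa\rceil,$$
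*in each of the following cases:*

*i) PDAS with $c_j\ge A_{jj}$, where $\kappa=1+2\gamma\tau\max_jK_{jj}/m_j$;*

*ii) Newton's method for (8), where $u$ solves (8) and $\kappa=1+2\gamma\tau\eta$.*

Thus $n=O(1+\sqrt{\gamma\tau}/h)$ in case i), while in case ii) $n$ does not depend on the mesh.

*Proof:* We have $\alpha\ge1/(2\gamma\tau)$, $|f|\le2\alpha$, $A\mathbf 1=\alpha m$ and $\|v\|_A^2\ge\alpha\|v\|_h^2$. This gives (5) in case i). The maximum principle gives $|u^k|\le2$, so $\operatorname{cap}(\omega^0)\le4(\alpha|\Omega|)^{1/2}$. Now apply Theorem 4.1.

For ii), double the unknowns. The form $\|v\|_A^2+\eta\|v-w\|_h^2$ defines a Stieltjes matrix for pairs $(v,w)$. Take the load $(b,0)$ and impose only $|w|\le1$. With $c_j$ equal to the diagonal entries, Step 3 tests the quantity $w_j+\mu_j/(\eta m_j)=v_j$. So PDAS for this problem is Newton's method for (8). The Cauchy-Schwarz inequality gives
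$$\eta\|w\|_h^2\le(1+\eta/\alpha)\big(\|v\|_A^2+\eta\|v-w\|_h^2\big),$$
which is (5). The rest of the argument is unchanged. □

### 4.2 One obstacle and a non-local constraint

Let $\varphi=0$, $\psi=\infty$ and $\bar m>0$. Any finite lower obstacle can be shifted to zero. Step 3 is now independent of $c_j$, so we may take $c_j=A_{jj}$.

For a set $I$ of nodes define the vectors $u_I(\lambda)=A_I^{-1}(b+\lambda m)_I$ and $z_I=A_I^{-1}m_I$ in $\mathbb R^I$. Let $(u(\lambda),\mu(\lambda))$ solve (Q) with load $b+\lambda m$, and put
$$J(\lambda)=\{j:\mu_j(\lambda)=0\},\qquad \sigma(\lambda)=\|z_{J(\lambda)}\|_A=(m\cdot z_{J(\lambda)})^{1/2}.$$

By the maximum principle $u(\lambda)\ge u_I(\lambda)$, with equality for $I=J(\lambda)$. Hence $u(\lambda)$ is non-decreasing, and $m\cdot u(\lambda)$ is convex with subgradient $\sigma(\lambda)^2$. A node $j$ lies in $J(\lambda)$ exactly if
$$b_j+\lambda m_j+\sum_{l\ne j}|A_{jl}|u_l(\lambda)\ge0.\tag{9}$$
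So $J(\lambda)$ and $\sigma(\lambda)$ are non-decreasing as well. The solution of (Q$_m$) is $u(\lambda^*)$ for a unique $\lambda^*$, and $\sigma(\lambda^*)>0$.

**Theorem 4.2** *Let $A$ be a Stieltjes matrix, $\varphi=0$, $\psi=\infty$, $\bar m>0$ and $n=1+\lceil72\sqrt\kappa\rceil$. If $\mathcal I_0\ne\emptyset$, then PDAS for (Q$_m$) is well defined and terminates. With $e^0=u(\lambda^0)-u^0\ge0$,*
$$m\cdot|u^k-u(\lambda^*)|\le2^{1-\lfloor k/n\rfloor}\,\frac{\sigma(\lambda^0)}{\sigma(\lambda^*)}\Big(m\cdot e^0+\sigma(\lambda^0)\frac{\|e^0\|_S}{4\sqrt\kappa}\Big).$$

*Proof:* Each $u^k$ has a positive entry. So $\mathcal I_{k+1}\ne\emptyset$, and the next step is defined. On $\mathcal I_{k+1}$ we have $\mu^k\ge0$, and elsewhere $u^k\le0$. The maximum principle gives
$$u_{\mathcal I_{k+1}}(\lambda^k)\ge u^k.\tag{10}$$
Taking masses in (10) and in $u(\lambda^k)\ge u^k$ shows that $\lambda^*\le\lambda^{k+1}\le\lambda^k$.

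Fix $s$ and write
$$J=J(\lambda^s),\quad z=z_J,\quad\sigma=\sigma(\lambda^s),\quad e=u(\lambda^s)-u^s,\quad G=m\cdot e,\quad E=\|e\|_S/\sqrt\kappa .$$
Primes denote the same quantities at step $s+n$. Put $\theta=\lambda^s-\lambda^{s+n}$.

For the analysis, change the sequence after step $s+n$: drop the mass constraint and fix $\lambda^k=\lambda^s$. By Theorem 4.1 the new sequence ends at $u(\lambda^s)$. For $k\ge s$ it satisfies $\lambda^k\le\lambda^s$ and $u^k\le u(\lambda^s)$. The set $\mathcal I_{k+1}$ is described by (9) with $(u^k,\lambda^k)$ in place of $(u(\lambda),\lambda)$, so $\mathcal I_{k+1}\subset J$. From (10) we get $u^{k+1}\ge u^k-(\lambda^k-\lambda^{k+1})^+z$. Therefore
$$u^s-\theta z\le u^k\le u(\lambda^s)\quad(k\ge s),\qquad\text{and so}\qquad(\omega^{s+1}-\theta z)^+\le e .$$

Apply Remark 3.1 from step $s+1$ on, with $\theta z$ in place of $z$, and use the second estimate in (6). This yields $g\in\mathbb R^J$ with
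$$0\le e'\le u(\lambda^s)-u^{s+n}\le\theta z+g,\qquad\|g\|_A\le E/8 .$$
Note that $m\cdot g=z\cdot Ag\le\sigma E/8$. Taking masses, taking norms and using convexity, we obtain in turn
$$G\le\theta\sigma^2+\sigma E/8,\qquad E'\le\theta\sigma+E/8,\qquad0\le G'\le G-\theta\sigma'^2 .$$

As in Radzik's analysis of Newton's method for convex functions [14], we multiply the residual by a power of the slope. Let $\Psi=\sigma G+\sigma^2E/4$, $q=\sigma'/\sigma\le1$ and $y=\theta\sigma'^2$. Then
$$\Psi'/\sigma\le q(G-y)+y/4+\sigma E/32,\qquad q^2(G-\sigma E/8)\le y\le G .$$
If $q\le1/4$, then $q(G-y)+y/4\le G/4$. If $q>1/4$, the lower bound for $y$ gives
$$q(G-y)+y/4\le(q-q^3+q^2/4)G+3\sigma E/32 .$$
The polynomial is at most $13/27<1/2$ on $[0,1]$. In both cases $\Psi'\le\Psi/2$.

Finally, $u^k$ and $u(\lambda^*)$ both lie below $u(\lambda^k)$ and have mass $\bar m$. Hence $m\cdot|u^k-u(\lambda^*)|\le2(m\cdot u(\lambda^k)-\bar m)$. The right-hand side is non-increasing in $k$, and at step $s$ it equals $2G\le2\Psi/\sigma(\lambda^*)$. This proves the estimate. It also shows $\lambda^k\to\lambda^*$, and thus termination. □

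## 5 The Allen-Cahn variational inequality with integral constraint

We now treat (Q$_m$) with the data (2) and an arbitrary $\alpha\in\mathbb R$.

### 5.1 Assumptions and main result

Let $\Omega_0\ne\emptyset$ be open, with $\overline\Omega_0\subset\Omega$ and boundary $\Gamma$ of class $C^2$. Let $\overline\Omega\setminus\Omega_0$ be the union of two disjoint closed sets $\Lambda^+$ and $\Lambda^-$. The set $\Omega_0$ represents the diffuse interface, and $\Lambda^\pm$ represent the pure phases. Put $\Gamma^\pm=\Gamma\cap\Lambda^\pm$ and $d_j=\operatorname{dist}(p_j,\Gamma)$.

We assume that the linearized problem is invertible:

**(N)** *If $v\in H_0^1(\Omega_0)$ and $\ell\in\mathbb R$ satisfy $-\Delta v+\alpha v=\ell$ in $\Omega_0$ and $\int_{\Omega_0}v=0$, then $v=0$ and $\ell=0$.*

A discrete solution $(u,\mu,\lambda)$ is called *$(\nu,\delta)$-regular* if the following hold at all nodes.

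**(R1)** $1-|u_j|\ge\nu d_j^2$ if $p_j\in\Omega_0$ and $d_j\ge\delta$.

**(R2)** $|u_j\mp1|\le(\operatorname{dist}(p_j,\Lambda^\pm)+\delta)^2/\nu$. Moreover $u_j=\pm1$ if $p_j\in\Lambda^\pm$ and $d_j\ge\delta$.

**(R3)** $|f_j+\lambda|\le1/\nu$. Moreover $\pm(f_j+\lambda)-\alpha\ge\nu$ if $p_j\in\Lambda^\pm$.

These conditions express quadratic growth and strict complementarity down to the scale $\delta$. They allow discrete strict complementarity to fail near $\Gamma$. Remark 5.1 derives them from the corresponding properties of (P).

For small $r$ define
$$S^\pm=\{j:\operatorname{dist}(p_j,\Gamma^\pm)<r\},\quad S=S^+\cup S^-,\quad J_0=\{j:p_j\in\Omega_0\}\setminus S,\quad J=J_0\cup S .$$
A partition is *$r$-admissible* if the status is

- $0$ on $J_0$,
- $0$ or $\pm$ on $S^\pm$, in an arbitrary pattern,
- $\pm$ at the nodes of $\Lambda^\pm$ outside $J$.

**Theorem 5.1** *Let the meshes be as in Section 2.1, let $\Omega_0$ and $\Lambda^\pm$ be as above, assume (N), and let $\nu>0$. There are $\delta_0>0$ and $C$, depending only on $\Omega,\Omega_0,\Lambda^\pm,\alpha,\nu$ and the shape regularity and quasi-uniformity constants, with the following property.*

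*Let $h\le\delta\le\delta_0$ and $c_j\ge K_{jj}$, and let $(u,\mu,\lambda)$ be a $(\nu,\delta)$-regular solution of (Q$_m$) with the data (2). Then, from every $\delta$-admissible initial partition, PDAS is well defined and terminates at this solution. All its partitions are $C\delta$-admissible, and*
$$\|u^k-u\|_h+|\lambda^k-\lambda|\le C\delta^2\exp\Big(-\frac{kh}{C\delta}\Big)\qquad\text{for all }k\ge0.\tag{11}$$

Below, $C$ denotes constants with the dependence stated in the theorem. They never depend on $h$, $\delta$, $r$ or the iteration index.

### 5.2 Finite element estimates

The first lemma is a scaled form of the estimate of Ciarlet and Raviart [4].

**Lemma 5.1** *Let $G$ be a set of interior nodes whose basis functions are supported in a ball of radius $2\rho$. If $v\in\mathbb R^G$ satisfies $(Kv)_j=m_jF_j+(H,\nabla\chi_j)$ on $G$, then*
$$\|v\|_\infty\le C\big(\rho^{2-d/2}\|F\|_h+\rho\|H\|_{L^\infty}\big).$$

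*Proof:* By scaling take $\rho=1$, and put $X=\|F\|_h+\|H\|_{L^\infty}$. For $t\ge0$ let $v_t$ have the nodal values $(v_j-t)^+$, and let $a(t)=\sum_{v_j>t}m_j$. The sign condition on $K$ gives $\|\nabla v_t\|^2\le v_t\cdot Kv$.

Hölder's inequality, the embedding $H^1_0\subset L^6$ and the equivalence of the lumped and the usual $L^6$-norm give $\|\nabla v_t\|\le CXa(t)^{1/3}$. Hence $(t'-t)\,a(t')^{1/6}\le CXa(t)^{1/3}$ for $t'>t$. Stampacchia's iteration lemma [12] yields $a(CX)=0$. The same argument applies to $-v$. □

This provides discrete barriers. Let $h\le\rho$ and $B_{2\rho}(x)\subset\Omega$, and let $\Phi$ be a $C^2$-function on this ball with $|D^2\Phi|\le C$. Then there is a vector $\tilde\Phi$ with
$$(K\tilde\Phi)_j=(-\Delta\Phi,\chi_j)\ \text{ if }p_j\in B_\rho(x),\qquad0\le\tilde\Phi_j-\Phi(p_j)\le C\rho h\ \text{ if }p_j\in B_{2\rho}(x).\tag{12}$$
To obtain it, correct the nodal interpolant $I_h\Phi$ at the nodes in $B_\rho(x)$ so that the equations hold. Lemma 5.1 with $H=\nabla(\Phi-I_h\Phi)$ bounds the correction by $C\rho h$. Then add a constant of that size.

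Fix a small $\rho_0>0$ such that $\operatorname{dist}(\Gamma^+,\Gamma^-)>4\rho_0$, the closed $4\rho_0$-neighbourhood of $\Gamma$ lies in $\Omega$, and the signed distance to $\Gamma$ is $C^2$ there.

**Lemma 5.2** *Let $h\le r\le\rho/2$, $\rho\le\rho_0$, $l\in S$ and $Y,Q\ge0$. Suppose that $y\le Y$ at all nodes and $y\le0$ outside $J$. Suppose also that $(Ky)_j\le Qm_j$ whenever $p_j\in B_\rho(p_l)$ and $y_j>0$. Then*
$$y_l\le C\frac r\rho\,(Y+Q\rho^2).$$

*Proof:* Let $s$ be $2r$ plus the signed distance to $\Gamma$, taken positive in $\Omega_0$. On $B_{2\rho}(p_l)$ put
$$\Phi(x)=|x-p_l|^2+(d+1)\,s(x)\big(4\rho-s(x)\big).$$
Then $|D^2\Phi|\le C$, and $-\Delta\Phi=2+O(\rho)\ge1$ because $\rho_0$ is small. At the nodes of $J$ and their neighbours in this ball we have $0\le s\le4\rho$, so $\Phi\ge|x-p_l|^2$ there.

Compare $y$ with $(Q+Y/\rho^2)\tilde\Phi$ on the set $\{j:p_j\in B_\rho(p_l),\ y_j>0\}\subset J$. At a neighbour outside this set we have $\tilde\Phi\ge0$, and either $y\le0$ or $\tilde\Phi\ge\rho^2$. The maximum principle gives $y_l\le(Q+Y/\rho^2)\tilde\Phi_l$. Finally $\tilde\Phi_l\le C\rho r$. □

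The next lemma is a discrete non-degeneracy estimate in the spirit of Brezzi and Caffarelli [3].

**Lemma 5.3** *Suppose that $y\le Y$ at the nodes of $\Lambda^-$, and that $(Ky)_j\le-\nu m_j/2$ at those nodes of $\Lambda^-$ where $y_j>0$. If $\sqrt Y+h$ is sufficiently small, then $y_j\le0$ at all nodes of $\Lambda^-$ with $d_j\ge C(\sqrt Y+h)$. The same holds for $\Lambda^+$.*

*Proof:* Let $N(t)=\max\{y_j^+:p_j\in\Lambda^-,\ d_j\ge t\}$. A node of $\Lambda^-$ with $y_j>0$ has a neighbour $i$ with $y_i\ge y_j+\nu m_j/(2K_{jj})$. Hence
$$N(t+h)\le\big(N(t)-h^2/C\big)^+.\tag{13}$$
In particular, a positive value $N(t)$ is attained at a node with $d_j<t+h$.

Let $a=\nu/(4d)$. Suppose that $N(t)\le a\rho^2$, where $t$ and $\rho\ge h$ are small, and that $N(t+2\rho)>0$ is attained at $p_l$. Then $p_l$ is close to $\Gamma$. The ball $B_{2\rho}(p_l)$ lies in $\Lambda^-\cap\Omega$, at distance at least $t$ from $\Gamma$.

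Use (12) for $\Phi=a|x-p_l|^2$, which satisfies $\Delta\Phi=\nu/2$, and compare as in Lemma 5.2. This gives $y_l\le C\rho h$. So there is a constant $L\ge1$ such that
$$N(t)\le a\rho^2\ \text{ and }\ \rho\ge Lh\quad\Longrightarrow\quad N(t+2\rho)\le a(\rho/2)^2 .$$
Start with $t=0$ and $\rho_1=Lh+\sqrt{Y/a}$, and halve the radius until it is below $Lh$. We obtain $N(4\rho_1)\le aL^2h^2$. A bounded number of applications of (13) completes the proof. □

**Lemma 5.4** *Assume (N). There is $r_0>0$ such that the following holds for $h\le r\le r_0$. Let $v\in\mathbb R^J$ and $\ell\in\mathbb R$ satisfy $Av=\ell m$ on $J_0$ and $m\cdot v=0$. Let $\hat v$ agree with $v$ outside $J_0$ and satisfy $K\hat v=0$ on $J_0$. Then*
$$\|v-\hat v\|_\infty+|\ell|\le C\|\hat v\|_h,\qquad\|v\|_\infty+|\ell|\le C\max_S|v|.\tag{14}$$

*Proof:* The function $w=v-\hat v$ lies in $H^1_0(\Omega_0)$ and satisfies
$$Kw=M(\ell-\alpha w-\alpha\hat v)\ \text{ on }J_0,\qquad m\cdot w=-m\cdot\hat v .$$
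We claim that $\|w\|_h+|\ell|\le C\|\hat v\|_h$. Otherwise there is a sequence with $h\le r\to0$, $\|w\|_h+|\ell|=1$ and $\|\hat v\|_h\to0$.

Testing with $w$ bounds $w$ in $H_0^1(\Omega_0)$. Along a subsequence, $\ell$ converges and $w$ converges weakly in $H^1$ and strongly in $L^2$. The error of mass lumping tends to zero for functions bounded in $H^1$, so the limit pair is not zero. The interpolant of any function in $C_c^\infty(\Omega_0)$ is eventually an admissible test function. Hence the limit solves the homogeneous problem in (N), which is a contradiction.

Lemma 5.1 now gives the first estimate in (14). The second follows because $|\hat v|\le\max_S|v|$. □

### 5.3 Proof of Theorem 5.1

Let $\delta\le r\le r_0$. We decrease $r_0$ and $\delta_0$ when necessary, and fix $r$ as a multiple of $\delta$ in Step 4. Write
$$e^k=u^k-u,\qquad E_k=\|e^k\|_\infty+|\lambda^k-\lambda| .$$
Then
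$$Ke^k+\mu^k-\mu=M(\lambda^k-\lambda-\alpha e^k),\tag{15}$$
and the right-hand side is bounded in modulus by $CE_km$.

We also have $|\mu_j|\le Cm_j$. For instance, if $u_j=-1$, then $(Ku)_j\le0$ and so $0\ge\mu_j\ge m_j(f_j+\lambda+\alpha)$. By (R1) and (R2), $|u|<1$ on $J_0$ and $u<0$ on $S^-$. We give the arguments near $\Gamma^-$; those near $\Gamma^+$ are symmetric.

*Step 1: The linear system is uniquely solvable for every $r$-admissible partition.* Let $(v,\ell)$ solve the homogeneous system and put $X=\|v\|_\infty+|\ell|$. Lemma 5.2 with $\rho=\rho_0$, applied to $\pm v$, gives $\max_S|v|\le CrX$. By (14), $X\le CrX$. Thus $X=0$ if $r_0$ is small.

*Step 2: The initial error satisfies $E_0\le C\delta^2$.* In this step we use the sets $S$ and $J$ for $r=\delta$. By (R2), $|e^0_j|\le4\delta^2/\nu$ at all initially active nodes. At the inactive nodes, (15) gives $|(Ke^0)_j|\le C(1+E_0)m_j$.

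Apply Lemma 5.2 to $\pm e^0-4\delta^2/\nu$ with $\rho=L\delta$ and $L\ge2$, and then use (14). We obtain
$$E_0\le C\big(\delta^2+E_0/L+L\delta^2(1+E_0)\big).$$
Choose first $L$ large and then $\delta_0$ small.

*Step 3: Errors do not accumulate.* Suppose that the partitions at steps $0,\dots,n$ are $r$-admissible, and put $E=\max_{k\le n}E_k$. We show that
$$E\le C_1\delta^2,\tag{16}$$
with $C_1$ independent of $n$ and $r$. We apply Lemma 5.2 three times with $\rho=\rho_0$. Each time its differential inequality has to be checked only on $J_0\cup S^-$.

First, let $e^k_j>0$ at such a node. Then $j$ is inactive at step $k$, and $\mu_j\le0$. So (15) gives $(Ke^k)_j\le CEm_j$, and therefore
$$e^k\le CrE\qquad\text{on }S^-.\tag{17}$$

Second, for $k<n$ let $y=\max(u^k,-1)-u^{k+1}$. Then $y\le2E$, and $y=0$ outside $J$. If $j\in\mathcal A^-_{k+1}$, then $u^k_j\le-1$ and $y_j=0$. If $j\in\mathcal I_{k+1}$, then $u^k_j\ge-1$ and $\mu^k_j\ge0$, so that
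$$(Ky)_j\le\big(K(u^k-u^{k+1})\big)_j\le CEm_j .$$
Consequently there is a constant $C'$ with
$$u^{k+1}\ge-1-C'rE\qquad\text{on }S^-.\tag{18}$$

Third, let $y=\max_{k\le n}(-e^k)-E_0-C'rE$. Suppose that $y_j>0$, and let $k$ be the first step at which the maximum is attained at $j$. Then $k\ge1$. By (18), $u_j>-1$, so $\mu_j=0$. The node $j$ is inactive at step $k$: otherwise $u^{k-1}_j\le-1=u^k_j$, contrary to the choice of $k$. Hence $(Ky)_j\le-(Ke^k)_j\le CEm_j$, and $y\le CrE$ on $S^-$.

Together with (17) and the estimates on $S^+$, this gives $\max_S|e^k|\le E_0+CrE$ for all $k\le n$. By (14), $E\le CE_0+CrE$. For small $r_0$, (16) follows from Step 2.

*Step 4: The next partition is again $r$-admissible.* Let $y=1+\max_{k\le n}u^k$. By (16) and (R2), $y\le C\delta^2$ at the nodes of $\Lambda^-$. If $y_j>0$ at such a node, then $j$ is inactive at a maximizing step $k$. By (R3), for small $\delta_0$,
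$$(Ky)_j\le(Ku^k)_j=m_j(f_j+\lambda^k-\alpha u^k_j)\le-\nu m_j/2 .$$
Lemma 5.3 shows that $u^n_j\le-1$ at the nodes of $\Lambda^-$ with $d_j\ge C_2\delta$, where $C_2$ is independent of $n$ and $r$.

Now fix $r=C_3\delta$ with $C_3\ge C_2+1$ and $\nu C_3^2>C_1$, and take $\delta_0\le r_0/C_3$. There are three kinds of nodes.

- A node of $\Lambda^-$ outside $J$ has $u^n_j=-1$, and $u^n\le-1$ at its neighbours. So $\mu^n_j\le m_j(f_j+\lambda^n+\alpha)<0$, and the node keeps the status $-$.
- A node of $J_0$ has $|u^n_j|\le1-\nu r^2+C_1\delta^2<1$, so it stays inactive.
- At a node of $S^-$ and at its neighbours, $|u^n+1|\le Cr^2$. Since $c_j\ge K_{jj}$, we get $u^n_j+\mu^n_j/c_j\le-1+C(r^2+h^2)<1$. So the node does not receive the status $+$.

By induction, the iteration is well defined, all partitions are $r$-admissible, and $E_k\le C_1\delta^2$ for all $k$.

*Step 5: The rate.* We use Section 3 with $B=K$ and $\beta^k=M(f+\lambda^k-\alpha u^k)$. The operators $\operatorname{cap}$ and $R$ refer to $K_J$. By Step 4, $V_k\subset S$ for all $k$.

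A function $v\in\mathbb R^J$ vanishes at distance $2r$ from $\Omega_0$. The Friedrichs inequality along the normals to $\Gamma$ therefore gives
$$\|v\|_S^2\le Ch^{-2}\int_{\operatorname{dist}(x,\Gamma)<2r}v^2\,dx\le C(r/h)^2\|v\|_K^2 .$$
So (5) holds with $\kappa=C(r/h)^2$. Put $n=\lceil8\sqrt\kappa\rceil$, which is comparable to $\delta/h$.

We first show that potentials generated in the strip are small in $L^2$. Let $\zeta=K_J^{-1}m$. Lemma 5.1 gives $0\le\zeta\le C$, and Lemma 5.2 then gives $\zeta\le Cr$ on $S$. Let $g=R(w1_S)$ for some $w\ge0$. By (4), $K_Jg\ge0$ is supported in $S$. The vector $g^2$ of squared nodal values satisfies $(Kg^2)_j\le2g_j(Kg)_j$. Hence
$$\|g\|_h^2=\zeta\cdot Kg^2\le2\sum_{j\in S}\zeta_jg_j(Kg)_j\le Cr\|g\|_K^2 .\tag{19}$$

Define $Z_s=\operatorname{cap}(\omega^s1_S)$ and $\theta_s=\operatorname{osc}_s\lambda$, and let $g=R(\omega^s1_S)$. For $i,l\ge s$, Lemma 5.4 applies to $v=u^i-u^l$ and $\ell=\lambda^i-\lambda^l$. The maximum principle gives $|\hat v|\le g$. So $\theta_s\le C\|g\|_h$ and $\omega^s\le g+C\|g\|_h$. With (19) we obtain
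$$\|\omega^s\|_h+\theta_s\le C\sqrt r\,Z_s.\tag{20}$$

Put $F=\theta_s+|\alpha|\omega^s$ and $z=K_J^{-1}MF$, so that $Kz\ge\operatorname{osc}_s\beta$ on $J$. For $\tilde g=R(z1_S)$, the optimality conditions and (19) give
$$\|\tilde g\|_K^2=K\tilde g\cdot z=\tilde g\cdot MF\le C\sqrt r\,\|\tilde g\|_K\|F\|_h .$$
Together with (20) this means
$$\operatorname{cap}(z1_S)\le C\sqrt r\,\|F\|_h\le CrZ_s .\tag{21}$$

Let $w^k=(\omega^k-z)^+$ as in Remark 3.1. By (4), $\operatorname{cap}(w^s)=\operatorname{cap}(w^s1_S)\le Z_s$. The first estimate in (6) and (21) give, for small $\delta_0$,
$$Z_{s+n}\le\operatorname{cap}(z1_S)+\operatorname{cap}(w^{s+n})\le\big(Cr+\tfrac14\big)Z_s\le\tfrac12Z_s .$$

For $s=0$ we use the second estimate in (6) instead. Since $\|\omega^0\|_\infty+\theta_0\le C\delta^2$,
$$Z_n\le C\sqrt r\,\delta^2+\frac{C\delta^2\sqrt r}{hn}\le C\delta^2r^{-1/2}.$$
Now (20), together with (16) for $k<n$, yields
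$$\|\omega^k\|_h+\theta_k\le C\delta^2\,2^{-\lfloor k/n\rfloor}.$$
So the method terminates at a solution $(\bar u,\bar\mu,\bar\lambda)$, and (11) holds with this solution in place of $(u,\mu,\lambda)$.

*Step 6: The limit is the given solution.* Put $X=\|\bar u-u\|_\infty+|\bar\lambda-\lambda|$. Where $\bar u_j>u_j$, complementarity gives $\bar\mu_j\ge0\ge\mu_j$, and so $(K(\bar u-u))_j\le CXm_j$. The same holds with the two solutions exchanged. Lemma 5.2 and (14) give $X\le CrX$, so $X=0$. □

**Remark 5.1**

i) *Regularity.* Suppose that (P), with bounded data, has a continuous solution $U$ with $\{U=\pm1\}=\Lambda^\pm$. Suppose that $1-|U|$ is comparable to $\operatorname{dist}(\cdot,\Gamma)^2$ in $\Omega_0$, and that the continuous analogue of (R3) holds. Let the discrete data converge uniformly, let the mass multipliers converge, and let $\epsilon_h=\max_j|u_j-U(p_j)|\to0$.

Then, for small $h$, the discrete solutions are $(\nu,\delta)$-regular for every $\delta\ge C(h+\sqrt{\epsilon_h})$, with $\nu$ independent of $h$. The second part of (R2) follows from Lemma 5.3 applied to $1\pm u$, and the other conditions are immediate. So on all fine meshes the method converges from every $\delta_0$-admissible partition. For such solutions this answers the question left open in [1, Remark 4.2].

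ii) *Time steps.* Let $c_p$ be the best constant in $\|v\|^2\le c_p\|\nabla v\|^2$ for mean-free $v\in H_0^1(\Omega_0)$. Then (N) holds if $\alpha+1/c_p>0$, which is the continuous form of the solvability condition (47) in [1]. For a one-dimensional interface of width $\pi\varepsilon$ we have $c_p=\varepsilon^2/4$, so (N) holds for every $\tau$. For any fixed $\Omega_0$, (N) fails only for a discrete set of values of $\alpha$.

iii) *Nested iteration.* Suppose that the solutions on meshes of size $2h$ and $h$ are both regular at a scale $\delta\ge h$. Declare a fine node active if it lies in a coarse element whose vertices all lie on the same obstacle. This partition is $C\delta$-admissible. If $\delta=O(h)$, the rate in (11) is therefore independent of the mesh. If i) applies with $\epsilon_h=O(h^2|\log h|^2)$, the error bound is halved every $O(|\log h|)$ iterations.

iv) *No mass constraint.* The theorem and its proof carry over to (Q). One sets $\lambda=\ell=0$ and omits the mass conditions, also in (N).

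## 6 Further features of the PDAS approach

i) *Of order $\delta/h$ iterations can be necessary.* We use the layer-by-layer release described in [1, 13]. In Theorem 5.1, let the solution be $(\nu,\delta/8)$-regular with $h\le\delta/8$. Suppose that the sign condition in (R3) extends to distance $\delta$ from $\Lambda^\pm$, and let $\mathcal A_0^\pm$ consist of all nodes at distance less than $\delta$ from $\Lambda^\pm$.

For small $\delta$ we have $|\lambda^k-\lambda|<\nu$. So an active node keeps its status if all its neighbours share it. For $k\le\delta/(2h)$, the nodes of $\Omega_0$ with $\delta/4\le d_j<\delta/2$ are therefore still active. The error at these nodes is at least $\nu\delta^2/16$.

ii) *The order $\sqrt\kappa$ in Theorem 4.1 is optimal.* Let $0<q<1$ and $A=\operatorname{tridiag}(-1,q+1/q,-1)$. Take $\varphi=0$, $\psi=\infty$ and $b=(1,0,\dots,0)-t\mathbf 1$ with small $t>0$, and start with all nodes active. Then $\mathcal I_k\subset\{1,\dots,k\}$, so $u^k_{k+1}=0$.

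For a large matrix and small $t$, the solution has $u_{k+1}\ge q^{k+1}/2$, while $\|A^{-1}\xi\|_A\le1$. Condition (5) holds with $\kappa=(1+q^2)/(1-q)^2$, so $q\ge1-\sqrt{2/\kappa}$. Hence no bound valid for all data decays faster than $\exp(-Ck/\sqrt\kappa)$ for large $\kappa$.

iii) *The condition on $c_j$ in Theorem 4.1 is sharp.* Oscillations for small $c$ were found in [1, Section 4.4]. To locate the threshold, take two nodes with bounds $\pm1$, $b=0$, $A_{11}=A_{22}=1$ and $A_{12}=-q$, where $0<q<1$. If $c_1=c_2<(1+q)/2$, the statuses $(+,-)$ and $(-,+)$ alternate forever. So $c_j\ge A_{jj}$ cannot be weakened to $c_j\ge\vartheta A_{jj}$ for any $\vartheta<1$.

iv) *With two obstacles and a mass constraint, a large parameter does not prevent cycles.* Cycles of Newton's method are known for the related quadratic knapsack problem [5]. For PDAS take
$$m=(6,1,6,1,6),\qquad A=\operatorname{diag}(m_j),\qquad b=(30,2,0,-2,-30),$$
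with bounds $\pm1$, $\bar m=0$ and any $c_j\ge3m_j$.

The statuses $(+,+,0,0,0)$ give $\lambda=25/13$ and lead to $(+,+,+,0,-)$. These give $\lambda=-5$ and lead to $(0,0,0,-,-)$, the mirror image of the first state. The method therefore has a cycle of length four. Thus Theorems 4.1 and 4.2 have no common global extension to all Stieltjes matrices.

## 7 Conclusions

Near a regular solution with invertible linearization, on quasi-uniform non-obtuse meshes and with $c_j\ge K_{jj}$, the PDAS method for the non-local Allen-Cahn variational inequality has a convergence region that does not shrink under mesh refinement. This includes non-convex time steps. The mesh enters the rate only through $\delta/h$, the number of layers by which the free boundary is misplaced or unresolved. We have not determined how $\delta_0$ depends on $\varepsilon$ and $\tau$. Interfaces that meet $\partial\Omega$, singular free boundaries and obtuse meshes are not covered by Theorem 5.1.
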